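# A short proof that displaced-null measurements attain the Holevo bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girotti, Godley and Guţă showed that the Holevo bound of a pure state model is attained asymptotically by measuring each copy, together with an ancilla, in a basis slightly rotated away from a preliminary estimate. Their construction passes through a Gaussian limit model. We prove the theorem, for the same measurement and estimator, by a single-copy argument: a Gram matrix supplies the basis, and a first order expansion of the density matrix gives the outcome probabilities. The classical central limit theorem does the rest. The argument also extends the range of the exponent in the theorem from $\epsilon<1/10$ to $\epsilon<1/9$, which is sharp.

## I. INTRODUCTION AND MAIN RESULTS

The best measurement for estimating a quantum state usually depends on that state. With $n$ copies available, one can spend a small fraction on a rough estimate and adapt the remaining measurements to it [2, 3]. For pure states it is tempting to use a *null* measurement, whose basis contains the estimated state. Girotti, Godley and Guţă [1] showed that this fails, because the counts do not reveal the sign of the preliminary error. Their main theorem (Theorem 2 of [1]) says that a small deliberate rotation of the basis repairs the defect. An affine function of the counts is then asymptotically normal and attains the Holevo bound.

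### *The original proof*

The basis and estimator of [1] are obtained in several stages. The model is written in exponential coordinates, linearised, and associated with a family of coherent states by quantum local asymptotic normality. The optimal measurement for this Gaussian model [4] is expressed through modes of a doubled continuous variables system. The quantum central limit correspondence turns these modes into qudit vectors, and the Holevo bounds of the two models are identified. The estimator is then analysed directly, by expanding the state and basis vectors and computing characteristic functions. We know of no other proof.

### *A single-copy argument*

We use no Gaussian quantum model, no quantum limit theorem and no special coordinates. The proof has three steps.

1. The Holevo bound is the least value of $\operatorname{Tr}(WSS^T)$, where $W$ is the weight matrix and $S^{-1}$ contains the real overlaps of $m$ orthonormal vectors with the $m$ tangent vectors of the model (Lemma 1).
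2. If the rotation angle is $\delta$ and the preliminary error is $h$, the rare outcomes have probabilities $p=\delta^2\mathbf 1-\delta S^{-1}h+O(\delta^4+|h|^2)$ (Lemma 2).
3. The estimator solves this relation for $h$, with frequencies in place of probabilities. Its error is a sample mean with covariance close to $SS^T/n$, plus a negligible bias (Theorem 1).

Lemma 1 also shows that the optimal covariance is unique and continuous in the parameter. This is needed because the measurement is designed at a random point, and it is not proved in [1].

### *Relation to earlier work*

The measurement, the estimator, and the separation of its error into bias and multinomial noise come from [1]. The existence part of Lemma 1 is in substance due to Matsumoto [5], who described optimal pure state measurements by vectors with a real Gram matrix. Appendix I of [1] notes this connection after the proof, whereas we start from it. We also use Holevo's variational form of the trace norm term [4] and the convexity of the set of inverse covariances, for which see Gill [6]. Niu *et al.* [7] recently gave an explicit completion to a real Gram matrix and obtained uniqueness of the optimal covariance from a minimax formula. We prove the forms of these facts that we need.

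The attainability results in [5, 7] concern a known parameter value. The two step schemes of [2, 3] use measurements that depend on $n$ only through the preliminary estimate. Neither covers the present measurement, which approaches one with zero Fisher information as $n$ grows.

Section II treats the Holevo bound and Section III states the theorem. Section IV explains what goes wrong when the displacement is too large or absent. The proofs are in the appendices.

## II. THE HOLEVO BOUND FOR PURE STATES

### A. Multiparameter models

Let $\Theta\subset\mathbb R^m$ be open and bounded. Let $\rho_t=|\psi_t\rangle\langle\psi_t|$, $t\in\Theta$, be a $C^2$ family of pure states on $\mathbb C^d$, and put $l_j=2(\partial_j\rho_t)\psi_t$. Differentiating $\rho_t^2=\rho_t$ and $\operatorname{Tr}\rho_t=1$ gives

$$
\partial_j\rho_t=\tfrac12\big(|l_j\rangle\langle\psi_t|+|\psi_t\rangle\langle l_j|\big),\qquad l_j\perp\psi_t. \tag{1}
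$$

Write $D_t$ for the matrix with columns $l_j$. As usual, the quantum Fisher information $F_t=\operatorname{Re}D_t^*D_t$ is assumed invertible. The $l_j$ are then linearly independent over $\mathbb R$, so $m\le 2(d-1)$.

Let $W_t>0$ be a real weight matrix, continuous in $t$. The Holevo bound is

$$
\mathcal H(t)=\min\Big\{\operatorname{Tr}(W_t\operatorname{Re}Z)+\operatorname{Tr}\big|W_t^{1/2}(\operatorname{Im}Z)W_t^{1/2}\big|\Big\}. \tag{2}
$$

Here $Z_{ij}=\operatorname{Tr}(\rho_tO_iO_j)$, and $O_1,\dots,O_m$ range over selfadjoint operators with $\operatorname{Tr}(O_i\,\partial_j\rho_t)=\delta_{ij}$.

### B. Optimal frames

Attach a $d$-dimensional ancilla in a fixed state $0'$ and set $e_0=\psi_t\otimes0'$. A *frame at $t$* is an orthonormal family $e_1,\dots,e_m\in\mathbb C^d\otimes\mathbb C^d$, orthogonal to $e_0$, for which the real matrix

$$
K_{kj}=\operatorname{Re}\langle e_k|\,l_j\otimes0'\rangle \tag{3}
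$$

is invertible. We put $S=K^{-1}$ and call $\operatorname{Tr}(W_tSS^T)$ the *cost* of the frame. A frame of least cost is *optimal*.

**Lemma 1.**

*(i) The least cost of a frame at $t$ is $\mathcal H(t)$. It is attained by a frame in the subspace $\mathcal E_t=(\psi_t^\perp\otimes0')\oplus(\psi_t\otimes0'^\perp)$.*

*(ii) All optimal frames at $t$ have the same matrix $V_t:=SS^T$, and $t\mapsto V_t$ is continuous.*

Appendix A contains the proof. The frames themselves are not unique, and we will not need to choose them continuously.

## III. ATTAINING THE HOLEVO BOUND WITH DISPLACED-NULL MEASUREMENTS

### A. The measurement and its outcome probabilities

Given a frame at $t$, complete $e_0,\dots,e_m$ to an orthonormal basis. The displaced-null measurement with angle $\delta$ uses the rotated basis

$$
v_k=e^{\delta G}e_k,\qquad G=\sum_{j=1}^m\big(|e_j\rangle\langle e_0|-|e_0\rangle\langle e_j|\big). \tag{4}
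$$

If the true parameter is $\theta$, outcome $k$ has probability $p_k=|\langle v_k|\psi_\theta\otimes0'\rangle|^2$. We write $p=(p_1,\dots,p_m)^T$ and $\mathbf 1=(1,\dots,1)^T$.

**Lemma 2.** *Fix $\theta\in\Theta$. For $t$ near $\theta$, $h=\theta-t$ and $0<\delta\le1$,*

$$
p=\delta^2\mathbf 1-\delta Kh+O(\delta^4+|h|^2). \tag{5}
$$

*The implied constant does not depend on $t$, $\delta$ or the frame.*

This is proved in Appendix B.

### B. The estimator and its optimality

Choose an optimal frame at each $t\in\Theta$, with matrix $S_t$. Compute a preliminary estimator $\tilde\theta_n\in\Theta$ from part of the sample. Then measure $N$ fresh copies, where $N/n\to1$, in the basis (4) with $t=\tilde\theta_n$ and $\delta=\delta_n$. The chosen frame must be a measurable function of $\tilde\theta_n$, which is automatic if $\tilde\theta_n$ takes finitely many values.

Let $\hat p$ be the vector of relative frequencies of the outcomes $1,\dots,m$. Solving (5) for $h$ suggests the estimator

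$$
\hat\theta_n=\tilde\theta_n+S_{\tilde\theta_n}\big(\delta_n\mathbf 1-\hat p/\delta_n\big). \tag{6}
$$

**Localisation hypothesis.** There is a sequence $r_n\ge n^{-1/2}$ such that $\mathbb P_\theta(|\tilde\theta_n-\theta|>r_n)=o(n^{-2})$ for every $\theta$.

**Loss hypothesis.** For every $\theta$, the loss $L(\cdot,\theta)$ is a nonnegative measurable function on $\mathbb R^m$ with

$$
L(\theta+y,\theta)=y^TW_\theta\,y+o(|y|^2)\qquad(y\to0).
$$

In addition, one of the following holds:

- (a) $L(\cdot,\theta)$ is bounded;
- (b) $L(\theta+y,\theta)\le C_\theta|y|^2$ for all $y$, and $\sup_t\|S_t\|<\infty$.

The bound $L(\theta+y,\theta)\le C_\theta|y|^2$ holds in case (a) as well. A loss given only on $\Theta$ can be extended by a constant.

**Theorem 1.** *Assume the two hypotheses, and let $\delta_n>0$ satisfy*

$$
\sqrt n\,r_n^2/\delta_n\to0,\qquad \sqrt n\,\delta_n^3\to0. \tag{7}
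$$

*Then for every $\theta\in\Theta$,*

$$
\lim_{n\to\infty}n\,\mathbb E_\theta L(\hat\theta_n,\theta)=\mathcal H(\theta),
$$

*and $\sqrt n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,V_\theta)$.*

Appendix C gives the proof.

### C. Recovering the original statement

We check that Theorem 2 of [1] is a special case. This is a translation of notation and plays no part in the proof.

*The frame.* In [1], orthonormal vectors $e_k=|\tilde k\rangle\in\mathcal E_t$ label quadratures $\tilde Q_k$. At local parameter $u$, these have mean $Ku/\sqrt2$ and covariance $I/2$. The vectors and a real matrix $T$ are chosen so that $T\tilde Q$ is unbiased with least risk. In other words, $TK=\sqrt2\,I$ and $\frac12\operatorname{Tr}(W_tTT^T)$ is minimal. By Lemma 1(i), any such choice is an optimal frame, with $T=\sqrt2\,S$. The limiting covariance $V_\theta$ is therefore $TT^T/2$ evaluated at $\theta$.

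*The estimator.* The rotation in [1] is (4), and the sequences are

$$
N=n-n^{1-\epsilon},\qquad r_n=n^{-1/2+\epsilon},\qquad\delta_n=n^{-1/2+3\epsilon}. \tag{8}
$$

With these values, (6) becomes the estimator of [1]:

$$
\sqrt n(\hat\theta_n-\tilde\theta_n)=\tfrac1{\sqrt2}\,T\big(n^{3\epsilon}\mathbf 1-n^{1-3\epsilon}\hat p\big).
$$

*The hypotheses.* Localisation is assumed in [1] with exponentially small failure probability. The contribution of a failure to the risk is bounded there by a constant times that probability, which corresponds to (a). Alternative (b) also covers the untruncated mean square error when $F_t$ is bounded below (see Appendix A).

Finally, the two quantities in (7) equal $n^{-\epsilon}$ and $n^{9\epsilon-1}$. The conclusions thus hold for $0<\epsilon<1/9$, which includes the range $\epsilon<1/10$ of [1].

## IV. WHY THE DISPLACEMENT CANNOT BE TOO LARGE OR ZERO

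Consider $\psi_t=\cos t\,|0\rangle+\sin t\,|1\rangle$ on $\Theta=(-\pi/8,\pi/8)$, with square loss. The frame $e_1=\dot\psi_t\otimes0'$ is optimal, with $S=1/2$ and $\mathcal H=1/4$, and $p=\sin^2(\delta-h)$. For $h=o(\delta)$ and $\delta\to0$, the conditional bias of (6) is

$$
\frac{\delta^2-\sin^2(\delta-h)}{2\delta}-h=-\frac{h^2}{2\delta}+\frac{\delta^3}{6}\,(1+o(1)).
$$

These are the two terms controlled by (7). Take the sequences (8) with $1/9\le\epsilon<1/6$. On the localisation event, $\sqrt n$ times the bias is $n^{9\epsilon-1}(1+o(1))/6$, while $n$ times the conditional variance tends to $1/4$. Hence

$$
\liminf_{n\to\infty} n\,\mathbb E_\theta(\hat\theta_n-\theta)^2\ge\tfrac14+\tfrac1{36},
$$

so the threshold $1/9$ is sharp for this estimator.

At $\delta=0$ the probability $p=\sin^2h$ is even in $h$. For completeness we record the resulting negative statement, Theorem 1 of [1], in the form of a tail bound.

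**Proposition 1.** *In this model, draw $\theta$ from a prior and suppose that its posterior given $\tilde\theta_n=t$ has a density $\pi(\cdot|t)$. Put $\tau_n=n^{-1/2+\epsilon/4}$. Suppose that, with probability at least $c$, the value $t$ satisfies*

$$
\int_{\tau_n}^\infty\min\{\pi(t+r|t),\pi(t-r|t)\}\,dr\ge C, \tag{9}
$$

*where $c,C>0$ do not depend on $n$. Then every estimator $\hat\theta_n$ computed from $\tilde\theta_n$ and the outcomes of the measurement with $\delta=0$ satisfies $\mathbb P(|\hat\theta_n-\theta|\ge\tau_n)\ge cC$. In particular, $n\,\mathbb E(\hat\theta_n-\theta)^2\ge cC\,n^{\epsilon/2}\to\infty$.*

The proof, in Appendix D, uses the same symmetry as [1].

## V. CONCLUSIONS AND OUTLOOK

The optimality of displaced-null measurements follows from two facts about one copy of the system. The Holevo bound is the cost of the best frame, and after a small rotation the rare outcome probabilities are approximately affine in the preliminary error. The two remainders in (5) give the admissible displacements, $\sqrt n\,r_n^2\ll\delta_n\ll n^{-1/6}$.

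Since (5) does not involve $n$, it may be a useful starting point for finite sample bounds. For nearly pure states it would acquire a background term, and it remains to determine how the displacement should then be chosen.

## Appendix A: Proof of Lemma 1 on optimal frames

We drop the index $t$ while it is fixed. Call a pair $(X,V)$ *feasible* if $X$ is a complex $d\times m$ matrix, $V$ is real symmetric, and

$$
X^*X\le V,\qquad\operatorname{Re}X^*D=I. \tag{A1}
$$

Such a $V$ is positive definite: if $Vc=0$ with $c$ real, then $Xc=0$, and the second condition gives $c=0$.

Since $D^*D\le2\operatorname{Re}D^*D$, the pair $(DF^{-1},2F^{-1})$ is feasible. A bound on $\operatorname{Tr}WV$ bounds both $V$ and $X$, so $\operatorname{Tr}WV$ attains a minimum over feasible pairs. This minimum is at most $2\operatorname{Tr}WF^{-1}$, which justifies the remark about (b) in Section III C.

*The minimum equals $\mathcal H$.* Observables admissible in (2) give columns $x_i=O_i\psi$ with $Z=X^*X$ and, by (1), $\operatorname{Re}X^*D=I$. Conversely, replacing $X$ by $(I-\rho)X$ preserves (A1). We may thus assume $x_i\perp\psi$, and such columns arise from $O_i=|x_i\rangle\langle\psi|+|\psi\rangle\langle x_i|$.

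To minimise over $V$ for fixed $X$, set

$$
A=iW^{1/2}(\operatorname{Im}X^*X)W^{1/2},\qquad B=W^{1/2}(V-\operatorname{Re}X^*X)W^{1/2}.
$$

The constraint is $B\ge A$, and its complex conjugate is $B\ge-A$. Taking the trace in an eigenbasis of $A$ gives $\operatorname{Tr}B\ge\operatorname{Tr}|A|$. Equality holds for $B=|A|$, which is real because $A^2$ is real. This yields (2).

*Part (i).* Given a frame, the vectors $z_i=\sum_kS_{ik}e_k$ have Gram matrix $SS^T$. Their projections $x_i\otimes0'$ onto $\mathbb C^d\otimes0'$ satisfy $X^*X\le SS^T$ and $\operatorname{Re}X^*D=SK=I$. So $(X,SS^T)$ is feasible, and the cost is at least $\mathcal H$.

Conversely, take a minimising pair with $x_i\perp\psi$ and $B=|A|$. As $\bar A=-A$, the spectrum of $A$ is symmetric about zero. Hence

$$
V-X^*X=W^{-1/2}(|A|-A)W^{-1/2}
$$

has rank at most $m/2\le d-1$, and is the Gram matrix of some ancilla vectors $x_i'\perp0'$. The vectors $z_i=x_i\otimes0'+\psi\otimes x_i'$ lie in $\mathcal E$ and have the real Gram matrix $V$. Therefore the vectors $e_k=\sum_i(V^{-1/2})_{ki}z_i$ form a frame with $K=V^{-1/2}$ and cost $\operatorname{Tr}WV=\mathcal H$.

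*Part (ii), uniqueness.* By part (i), every optimal frame gives a minimising pair $(X,SS^T)$. In the variables $J=V^{-1}>0$ and $Y=XJ$, the constraints (A1) read

$$
Y^*Y\le J=\operatorname{Re}Y^*D,
$$

and define a convex set. The objective $\operatorname{Tr}WJ^{-1}$ is strictly convex in $J$, since its second derivative along a symmetric $\Delta\ne0$ is $2\|J^{-1/2}\Delta J^{-1}W^{1/2}\|_2^2>0$. So all minimising pairs have the same $V$.

*Part (ii), continuity.* Let $(X,V_\theta)$ be a minimising pair at $\theta$, and let $t\to\theta$. Then $R=(\operatorname{Re}X^*D_t)^{-1}\to I$, and $(XR^T,RV_\theta R^T)$ is feasible at $t$. Thus $\limsup\mathcal H(t)\le\mathcal H(\theta)$. Minimising pairs at $t$ therefore stay bounded, and each of their limit points is feasible and minimising at $\theta$. By uniqueness, $V_t\to V_\theta$. ∎

## Appendix B: Proof of Lemma 2 on the outcome probabilities

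For $1\le k\le m$ we have $Ge_k=-e_0$ and $G^2e_k\perp e_0$. Since $\|G\|=\sqrt m$,

$$
v_k=e_k+O(\delta),\qquad\langle e_0|v_k\rangle=-\delta+O(\delta^3).
$$

Put $w=\sum_jh_j\,l_j\otimes0'$. By (1) and Taylor's theorem on a closed ball around $\theta$,

$$
\rho_\theta\otimes|0'\rangle\langle0'|=|e_0\rangle\langle e_0|+\tfrac12\big(|w\rangle\langle e_0|+|e_0\rangle\langle w|\big)+O(|h|^2).
$$

Taking the expectation in the unit vector $v_k$ gives

$$
p_k=\delta^2-\delta\operatorname{Re}\langle e_k|w\rangle+O(\delta^4+\delta^2|h|+|h|^2).
$$

Finally, $\operatorname{Re}\langle e_k|w\rangle=(Kh)_k$ and $2\delta^2|h|\le\delta^4+|h|^2$. ∎

## Appendix C: Proof of Theorem 1 on optimality of displaced-null measurements

We use two textbook facts.

- **(P1)** Let $\zeta_n$ be a sum of independent centred random vectors, each of norm at most $c_n$, where $c_n\to0$. If $\operatorname{Cov}\zeta_n\to V$, then $\zeta_n\to\mathcal N(0,V)$ in law [8, Proposition 2.27].
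- **(P2)** Let $Y_n\to Y$ in law, all variables being nonnegative and integrable. Then $\mathbb EY_n\to\mathbb EY$ if and only if $(Y_n)$ is uniformly integrable [9, Theorems 3.5 and 3.6].

Fix $\theta$ and write $\xi_n=\sqrt n(\hat\theta_n-\theta)$. First replace $\tilde\theta_n$ by any deterministic sequence $t_n$ with $|t_n-\theta|\le r_n$, and abbreviate $S=S_{t_n}$ and $\delta=\delta_n$.

By (7), $\delta\to0$ and $n^{-1/2}\le r_n\le\sqrt n\,r_n^2=o(\delta)$. As $K$ is bounded by (3), Lemma 2 gives $p_k/\delta^2\to1$. Lemma 1 gives $SS^T\to V_\theta$, so $S$ is bounded too. Substituting (5) into (6) and using $SK=I$, we get

$$
\xi_n=\frac{\sqrt n}{\delta}\,S(p-\hat p)+O\big(\sqrt n\,\delta^3+\sqrt n\,r_n^2/\delta\big).
$$

The remainder is deterministic and tends to zero by (7). The first term is a sum of $N$ independent centred vectors, each of norm $O(1/(\sqrt n\,\delta))\to0$. Its covariance is

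$$
\frac nN\,S\,\frac{\operatorname{diag}(p)-pp^T}{\delta^2}\,S^T\longrightarrow V_\theta.
$$

Hence $\mathbb E|\xi_n|^2\to\operatorname{Tr}V_\theta$, and $\xi_n\to\mathcal N(0,V_\theta)$ in law by (P1).

By (P2), $|\xi_n|^2$ is uniformly integrable, and so is $nL(\hat\theta_n,\theta)\le C_\theta|\xi_n|^2$. Since $nL(\hat\theta_n,\theta)-\xi_n^TW_\theta\xi_n\to0$ in probability, a second use of (P2) gives

$$
n\,\mathbb EL(\hat\theta_n,\theta)\to\operatorname{Tr}W_\theta V_\theta=\mathcal H(\theta).
$$

The sequence $t_n$ was arbitrary. So this limit, and that of $\mathbb Ef(\xi_n)$ for each bounded continuous $f$, hold uniformly over $|t-\theta|\le r_n$. The second stage uses fresh copies, so we may average these limits over $t=\tilde\theta_n$ on the localisation event. The complementary event has probability $o(n^{-2})$. On it, the loss is $O(1)$ in case (a) and, by (6), $O(\delta^{-2})=O(n)$ in case (b). It therefore contributes $o(1)$ to both limits. ∎

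## Appendix D: Proof of Proposition 1 on the undisplaced measurement

Condition on a value $\tilde\theta_n=t$ satisfying (9). The outcomes have the same law under $\theta=t+r$ and $\theta=t-r$, so the event $\hat\theta_n\le t$ has the same probability $q(r)$ under both. An estimate on the wrong side of $t$ has error at least $r$. The conditional probability of an error of at least $\tau_n$ is therefore no less than

$$
\int_{\tau_n}^\infty\big[q(r)\,\pi(t+r|t)+(1-q(r))\,\pi(t-r|t)\big]\,dr\ge C.
$$

Such values of $t$ occur with probability at least $c$. ∎
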